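# Reward-Mixing MDPs with Many Latent Contexts: The Optimal Trade-off Between Approximation and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reward-mixing Markov decision process (RMMDP), each episode is governed by one of $M$ hidden reward models that share a transition kernel. Kwon, Efroni, Caramanis and Mannor showed that the cost of learning a near-optimal policy grows like a power of the number of actions $A$, with an exponent between $\Omega(\sqrt M)$ and $2M-1$. We determine what fraction of the optimal value a smaller exponent can buy. For every approximation ratio $\alpha>1$, the optimal exponent of $A$ is an integer $d(M,\alpha)$, and one algorithm attains it. For $1+1/M\le\alpha\le M/2$,
$$d(M,\alpha)=\Theta\left(1+\frac{\log (M/\alpha)}{\log\big(2\log M/\log(M/\alpha)\big)}\right).$$
Thus ratios $1.01$ and $M^{0.99}$ both cost $A^{\Theta(\log M)}$ episodes. At a fixed exponent $d$, the best ratio is $M/(\log M)^{\lfloor (d-1)/2\rfloor+o(1)}$, whereas ignoring the context gives ratio $M$. No assumption is made on separation, reachability or mixing weights. When the number of contexts is unrestricted, we find the best ratio exactly for every horizon and exponent, and attain it by a method of moments.

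## 1 Introduction

A recommender does not know the type of its current user, and a physician may not know the subtype of a disease. Latent MDPs model such problems by drawing a hidden context once per episode [14]. In an RMMDP [13], the context affects only the rewards. A good policy must infer the context from early rewards and use it before the episode ends.

Kwon, Efroni, Caramanis and Mannor [15] proved that RMMDPs are learnable when $M$ is small. With $S$ states, their algorithm matches moments of degree $2M-1$, at a cost proportional to $(SA)^{2M-1}$. They also proved that an exponent of order $\sqrt M$ is necessary. Their lower bound, however, concerns errors below $M^{-C\sqrt M}$. It is consistent with the possibility that a few low-order correlations always recover half of the optimal value.

With many contexts, this is the question that matters. A policy that ignores the context earns at least a $1/M$ fraction of the optimum and is cheap to learn. We describe the whole range between that policy and the optimal one.

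### 1.1 Our Contributions

1. **An optimal algorithm for every ratio.** We define a quantity $\Gamma(M,d)$, the *core gap*. Ratio $\Gamma(M,d)$ is achievable with $\tilde O(A^d)$ episodes, and every better ratio requires $\Omega(A^{d+1})$ (Theorem 4.1).
2. **The trade-off.** We bound the core gap from both sides and obtain the formulas in the abstract (Theorem 4.4). A relative error of $1/M$ already reduces the exponent to $\Theta(\log M)$.
3. **Inapproximability.** No learner with polynomial sample complexity achieves ratio $M/(\log M)^{\omega(1)}$ (Theorem 5.3). Up to polylogarithmic factors, such a learner can guarantee no more than the policy that ignores the context.
4. **An exact ratio for arbitrarily many contexts.** Here the optimal ratio is the value of a classical linear program on $(d-1)$-wise independent distributions (Theorem 4.6).

The first two results concern the exponent of $A$. The factor multiplying $A^d$ is polynomial in the inverse accuracy, but its dependence on the other parameters is large and we do not estimate it. Sections 4.1 and 4.2 give explicit bounds that are polynomial in all parameters for fixed $d$. All results concern samples rather than running time.

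The analysis does not compare an estimated model with the true one. It compares actions within the true model. We find a small set of actions that can replace any others in any $d$ steps of an episode. We then bound the loss from replacing all steps at once.

### 1.2 Related Work

**Latent MDPs.** Two-context RMMDPs were studied in [13], and general $M$ in [15]. The latter also obtains exponent $O(P\log M)$ when all reward probabilities are multiples of $1/P$. Context-dependent transitions force exponent $\Omega(M)$ [14]. Upper bounds for that setting appear in [17] and, under separation, in [7]. For latent bandits, where every arm is always available, [16] reduces to a small set of actions by experimental design. These works seek additive near-optimality.

**Limited independence.** Our hard instances use the coset construction of [19, 9]. Lemma 4.2 is an analogue of Rao's bound [20] with an arbitrary mixture of product distributions as the reference law. The linear program in Section 4.1 is studied in [3] and is a relative of Delsarte's [10]. Our replacement condition resembles bounded indistinguishability [5] and the swap property of knockoffs [6]. Moment matching for mixtures of products, on which [15] builds, is developed in [8].

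**Borrowed techniques.** The core is grown in the way Angluin closes an observation table [1]. Extrapolation through a conformal map follows Barvinok [2]. Lemma 4.7 adapts the rank of a decision tree [11]. Appendix C is a variant of the pure exploration in [12, 15].

## 2 Preliminaries

**Definition 2.1 (RMMDP).** An RMMDP is a tuple $(\mathcal S,\mathcal A,T,\nu,\{w_m\}_{m=1}^M,\{\mu_m\}_{m=1}^M)$. An episode starts by independently drawing $s_1\sim\nu$ and a hidden context $m\sim w$. At step $t\in[H]$, the agent plays $a_t$, observes an outcome $z_t\sim\mu_m(s_t,a_t,\cdot)$, and independently moves to $s_{t+1}\sim T(\cdot\mid s_t,a_t)$. Weights may be zero.

**Assumption 2.2 (Discrete, nonnegative rewards).** Outcomes lie in a set $\mathcal Z$ of size $Z\ge2$. The reward is $g(s_t,z_t)$ for a known function $g$ with values in $[0,1]$.

Nonnegativity makes ratios meaningful. In [15] the reward is the outcome itself, and Remark 5.4 shows that the trade-off is the same under that convention.

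Let $V^\pi$ be the expected total reward of $\pi$, and $V^*$ its maximum over history-dependent policies. Let $V^*_{\mathcal C}$ be the maximum over policies that use only actions in $\mathcal C\subseteq\mathcal A$.

**Definition 2.3.** A learner is *$(\alpha,\epsilon)$-approximate* if, without knowing $T,\nu,w,\mu$, it returns with probability at least $2/3$ a policy satisfying $V^{\hat\pi}\ge V^*/\alpha-\epsilon$.

**Notation.** We write $x=(s,a)$ and $\mu[f]=\sum_z\mu(z)f(z)$. For $\mathbf a\in\mathcal A^H$, let $\mathbb P(\cdot\mid\mathbf a)$ be the law of $(s_{1:H},z_{1:H})$ when the fixed sequence $\mathbf a$ is played. A path $x_{1:t}$ is *feasible* if $T_{1:t}:=\nu(s_1)\prod_{i<t}T(s_{i+1}\mid x_i)>0$. The symbols $\binom n{\le k}$ and $\binom n{<k}$ denote sums of binomial coefficients. Logarithms are natural unless marked. Put
$$r_m(x)=w_m\sum_z\mu_m(x,z)g(s,z),\qquad r(x)=\sum_m r_m(x).$$
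A policy is *blind* if it ignores the outcomes. The best blind value $V_0$ is the optimal value of the ordinary MDP with reward $r$. Since $r_m\le r$, each context contributes at most $V_0$ to any policy's value. Hence $V^*\le MV_0$.

## 3 Learning from a Core of Actions

### 3.1 Overview of Our Approach

With about $A^d$ episodes, a learner can search all actions at $d$ steps of an episode. In the remaining steps it can still try every combination from a set whose size does not depend on $A$. This suggests the following question.

*If no such experiment distinguishes an action from its substitute, how much value is lost by always playing the substitute?*

For a nonempty $\mathcal C\subseteq\mathcal A$, let $\mathcal W_d(\mathcal C)$ be the set of sequences in $\mathcal A^H$ with at most $d$ entries outside $\mathcal C$.

**Definition 3.1 (Core).** Let $\sigma:\mathcal A\to\mathcal C$ be the identity on $\mathcal C$, and apply it to sequences entrywise. The *defect* of $(\mathcal C,\sigma)$ is
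$$\max_{\mathbf a\in\mathcal W_d(\mathcal C)}\|\mathbb P(\cdot\mid\mathbf a)-\mathbb P(\cdot\mid\sigma(\mathbf a))\|_1 .$$
If the defect is zero, $\mathcal C$ is a *$d$-core*. The *core gap* $\Gamma(M,d)$ is the least $\alpha$ such that $V^*\le\alpha V^*_{\mathcal C}$ for every $d$-core of every $M$-context RMMDP. It is infinite if no such $\alpha$ exists.

The gap is nonincreasing in $d$. Every nonempty set is a $0$-core, so $\Gamma(M,0)=\infty$.

> **Algorithm 1: Grow a Core.** Input: $d\ge1$ and $\zeta,\eta\in(0,1)$.
>
> 1. Start with an arbitrary one-element set $\mathcal C$.
> 2. For each $\mathbf a\in\mathcal W_d(\mathcal C)$, use fresh episodes to estimate $\mathbb P(\cdot\mid\mathbf a)$ within $\ell_1$ error $\zeta$.
> 3. Say that $c\in\mathcal C$ *represents* $a\notin\mathcal C$ if replacing any one occurrence of $a$ by $c$, in any sequence of $\mathcal W_d(\mathcal C)$, changes the estimate by at most $3\zeta$.
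> 4. If some action outside $\mathcal C$ has no representative, add it to $\mathcal C$ and go to step 2.
> 5. Return the deterministic policy over $\mathcal C$ with the largest estimated value.

### 3.2 Finding an Approximate Core

An action joins the core only if its true parameters are far from those of every current member. The core therefore has size bounded independently of $A$. In the next two lemmas, $C$ depends only on $S,H,M,Z,d$.

**Lemma 3.2.** With probability at least $1-\eta$, Algorithm 1 stops within $(C/\zeta)^CA^d\log(2A/\eta)$ episodes, its final set has defect at most $5H\zeta$, and $V^{\hat\pi}\ge V^*_{\mathcal C}-2H(SZ)^H\zeta$.

**Lemma 3.3.** If $(\mathcal C,\sigma)$ has defect at most $(\epsilon/C)^C$, where $\epsilon\in(0,1)$, then $V^*_{\mathcal C}\ge V^*/\Gamma(M,d)-\epsilon$.

## 4 Main Theoretical Results

These lemmas show that the core gap is achievable. The construction in Section 5 shows that it cannot be beaten.

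**Theorem 4.1 (The core gap is the optimal ratio).**

(a) Let $d\ge1$ and $\alpha\ge\Gamma(M,d)$. For all $S,H,Z$ there is a constant $C=C(S,H,M,Z,d)$ such that, for all $A\ge2$ and $\epsilon\in(0,1)$, Algorithm 1 gives an $(\alpha,\epsilon)$-approximate learner using $(C/\epsilon)^CA^d\log A$ episodes.

(b) Let $d\ge0$ and $1\le\alpha<\Gamma(M,d)$. For some $S,H,Z,\epsilon$, every $(\alpha,\epsilon)$-approximate learner needs $\Omega(A^{d+1})$ episodes as $A\to\infty$.

The optimal exponent of $A$ is therefore
$$d(M,\alpha):=\min\{d:\Gamma(M,d)\le\alpha\}.$$

The main work is to bound $\Gamma$. Fix a $d$-core with $d\ge1$ and a feasible path $x_{1:t}$. Write
$$\mu_{m,i}=\mu_m(s_i,a_i,\cdot),\qquad \mu'_{m,i}=\mu_m(s_i,\sigma(a_i),\cdot).$$
Abbreviate $r_m=r_m(x_t)$, $r=r(x_t)$ and $r'_m=r_m(s_t,\sigma(a_t))$. Appendix A.3 shows that for all functions $f_i$ and all $J\subseteq[t-1]$ with $|J|\le d-1$,
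$$\sum_m r_m\prod_{i\in J}\mu_{m,i}[f_i]\prod_{i\notin J}\mu'_{m,i}[f_i]=\sum_m r'_m\prod_{i}\mu'_{m,i}[f_i].\tag{1}$$
Throughout, sums and products over $i$ range over $i<t$.

Identity (1) only constrains averages over contexts. Within one context, an action and its substitute can be entirely different. We measure the difference along the path by the *energy*
$$E_m=\sum_i e_{m,i},\qquad e_{m,i}=\sum_z\frac{(\mu_{m,i}(z)-\mu'_{m,i}(z))^2}{\mu_{m,i}(z)+\mu'_{m,i}(z)}\in[0,2],$$
with $0/0=0$. A context of large energy can account for only a small share of the reward at the end of the path.

**Lemma 4.2 (Energy bound).** Let $C_0=32e^4$. If $1\le j\le(d-1)/2$ and $E_m>0$, then $r_m\le r\,(C_0j/E_m)^j$.

This bound involves neither $H$ nor $M$. We use it in two ways.

**Theorem 4.3 (Upper bounds on the core gap).** There are universal constants $C_1,c_1>0$ such that:

(a) For all $d\ge1$, $\ \Gamma(M,d)\le\min\{M,\ 1+C_1Me^{-c_1d}\}$.

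(b) If $j\ge1$, $\lambda\ge2$ and $C_1j\lambda\log\lambda\le\log M$, then $\Gamma(M,2j+1)\le8M/\lambda^j$.

For (a), we interpolate between $\mu'$ and $\mu$. By (1), the first $d-1$ derivatives of the optimal policy's value vanish at $\mu'$. Lemma 4.2 provides enough analyticity to carry this information to $\mu$.

For (b), the optimal policy may fail on the substitutes. We instead feed it mostly simulated outcomes, with a small proportion of real ones. This damps the steps at which a substitute is misleading. Identity (1) then recovers the $j$ most informative of those steps at no cost.

Together with Theorem 5.3, these bounds give the main result.

**Theorem 4.4 (Approximation versus sample complexity).** For $1+1/M\le\alpha\le M/2$,
$$d(M,\alpha)=\Theta\left(1+\frac{\log (M/\alpha)}{\log\big(2\log M/\log(M/\alpha)\big)}\right),$$
with universal constants. For every fixed $d\ge1$, as $M\to\infty$,
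$$\Gamma(M,d)=\frac{M}{(\log M)^{\lfloor(d-1)/2\rfloor+o(1)}}.$$

### 4.1 Exact Ratio for Arbitrarily Many Contexts

Identify $\mathcal Z$ with the cyclic group $\mathbb Z_Z$. A distribution on $\mathcal Z^n$ is *$k$-wise uniform* if every set of at most $k$ coordinates is uniformly distributed. Define
$$\vartheta(n,k)=Z^n\max\{D(0):D\text{ is $k$-wise uniform on }\mathcal Z^n\}.$$
Let $V_n$ be the best value of a policy that reads at most $n$ outcomes, at adaptively chosen steps, and ignores the rest. This agrees with our use of $V_0$, and $V_{H-1}=V^*$.

The dual of the program above is a noise distribution of degree $k$. Adding this noise to the outcomes that a policy reads makes its value depend only on moments of degree $k+1$.

**Lemma 4.5.** Let $n\le H-1$ and $d\ge1$. For any number of contexts, $\tilde O\big(S(SA)^d(HZ)^{O(d)}\epsilon^{-2}\big)$ episodes suffice to find, with probability at least $2/3$, a policy of value at least $V_n/\vartheta(n,d-1)-\epsilon$.

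**Theorem 4.6.** Let $1\le d\le H-1$, with the number of contexts unrestricted. Ratio $\vartheta(H-1,d-1)$ is achievable with $\tilde O\big(S(SA)^d(HZ)^{O(d)}\epsilon^{-2}\big)$ episodes. Every smaller ratio requires $\Omega(A^{d+1})$ episodes for some $S,M,\epsilon$. For $Z=2$ and fixed $d$, this ratio is $\Theta_d\big(2^H/H^{\lfloor(d-1)/2\rfloor}\big)$.

### 4.2 Polynomial Bounds with Deterministic Rewards

When outcomes are determined by the context, a few reads already multiply the value.

**Lemma 4.7.** If $Z=2$ and every $\mu_m(x,z)\in\{0,1\}$, then $V^*\le\big(M2^{-n}+\binom{H-1}{<n}\big)V_n$.

**Corollary 4.8.** For such models, let $n=\min\{H-1,\lfloor\log M/\log(2H)\rfloor\}$. Ratio $2M/\binom n{\le\lfloor(d-1)/2\rfloor}$ is achievable with $\tilde O\big(S(SA)^d(2H)^{O(d)}\epsilon^{-2}\big)$ episodes.

## 5 Lower Bound

Any core with a large gap yields a hard learning problem. We hide each action among many copies of its substitute.

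**Lemma 5.1 (Planting).** Suppose an RMMDP with $A_0$ actions has a $d$-core $\mathcal C$, and $\gamma:=V^*/\alpha-\epsilon-V^*_{\mathcal C}>0$. Consider RMMDPs with the same $M,H,Z$, with $SH$ states and with $A\ge A_0$ actions. Every $(\alpha,\epsilon)$-approximate learner for these that uses at most $K$ episodes satisfies
$$K+1\ge\frac{2\gamma}{3H}\left(\frac{\lfloor A/A_0\rfloor}{H}\right)^{d+1}.$$

Large gaps come from secret sharing. The first steps reveal shares, and the last step rewards a correct guess of the secret.

**Lemma 5.2.** Let $(y,u)$ be a random pair, with $y$ uniform on $\mathcal Z^n$ and $u$ uniform on $[q]$. Suppose any $d-1$ coordinates of $y$ are jointly independent of $u$. There is an RMMDP with $S=H=n+1$, with $q+1$ actions, and with one context per support point of $(y,u)$, that has a $d$-core with
$$V^*_{\mathcal C}=1/q,\qquad V^*\ge\max_f\Pr[f(y)=u].$$

**Theorem 5.3 (Inapproximability of RMMDPs).** Let $M\ge2$, $d\ge1$ and $n=\lfloor\log_2M\rfloor$. Then
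$$\Gamma(M,d)\ge\max\left\{\frac{2^n}{\binom n{\le d-1}},\ \frac{2^{n-1}}{(2n)^{\lfloor(d-1)/2\rfloor}}\right\}.\tag{2}$$
Moreover, on instances with $Z=2$, $H=O(\log M)$, $S=H^2$ and $A=M^3$:

(a) For fixed $\delta\in(0,1)$, every $(M^{1-\delta},1/M)$-approximate learner needs $M^{\Omega_\delta(\log M)}$ episodes.

(b) Every $(M/(\log M)^{\omega(1)},1/M)$-approximate learner needs $M^{\omega(1)}$ episodes.

**Remark 5.4 (Rewards as outcomes).** In Theorem 5.3 the shares carry no reward. If each outcome must equal its reward, encode the share bits as $0$ and $1/(qH)$. This uses three reward values and adds at most $1/q$ to every policy's value. The gap shrinks by a factor of at most two, so Theorem 4.4 and statements (a) and (b) persist.

## 6 Conclusion

We determined how the exponent of the number of actions depends on the approximation ratio in RMMDPs. It is $\Theta(\log M)$ from ratio $1+1/M$ through ratio $M^{0.99}$. It becomes constant only within polylogarithmic factors of the trivial ratio $M$. It remains open whether the same trade-off holds for general rewards when the dependence on $S$, $H$ and $M$ must also be polynomial of degree $O(d)$.

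## Appendix A: Proof of Main Theorem 4.4

### A.1 Proof of Lemma 3.2

Define
$$D(a,c)=\max_{m,s}\big(\|\mu_m(s,a,\cdot)-\mu_m(s,c,\cdot)\|_1+\|T(\cdot\mid s,a)-T(\cdot\mid s,c)\|_1\big).$$
Replacing one occurrence of $a$ by $c$ changes $\mathbb P(\cdot\mid\mathbf a)$ by at most $D(a,c)$ in $\ell_1$. So, while all estimates are accurate, $D(a,c)\le\zeta$ implies that $c$ represents $a$. The members of $\mathcal C$ are thus $\zeta$-separated points of a cube of dimension $S(MZ+S)$. Hence $|\mathcal C|\le B$ for some $B\le(C/\zeta)^C$.

There are at most $B$ rounds, each with at most $2^HB^HA^d$ sequences. Using
$$O\big(\zeta^{-2}[(SZ)^H+\log(2^HB^{H+1}A^d/\eta)]\big)$$
episodes per sequence makes all these estimates accurate with probability $1-\eta$. We abort if $|\mathcal C|$ exceeds $B$.

At termination, let $\sigma$ send each action outside $\mathcal C$ to a representative. Replacing entries one at a time stays within $\mathcal W_d(\mathcal C)$. The defect is therefore at most $3H\zeta+2\zeta$.

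A deterministic policy assigns one action sequence to each $(s_{1:H},z_{1:H})$. Its value is a sum of $(SZ)^H$ probabilities $\mathbb P(s_{1:H},z_{1:H}\mid\mathbf a)$, with coefficients in $[0,H]$. Every such policy over $\mathcal C$ is thus evaluated within $H(SZ)^H\zeta$. ∎

### A.2 Proofs of Lemma 3.3 and Theorem 4.1

We use the Łojasiewicz inequality [4, §2.6]. If $f,h$ are continuous semialgebraic functions on a compact semialgebraic set, and $h$ vanishes wherever $f$ does, then $|h|^N\le C|f|$ for some $N,C$.

A deterministic optimal policy uses at most $H(SZ)^H$ actions. Delete all actions except these and their images under $\sigma$. This preserves $V^*$, and increases neither $V^*_{\mathcal C}$ nor the defect. Up to relabeling, finitely many triples $(\mathcal A,\mathcal C,\sigma)$ remain.

For each triple, the parameters $(T,\nu,w,\mu,g)$ range over a polytope. Let $f$ be the defect and $h=(V^*/\Gamma(M,d)-V^*_{\mathcal C})_+$. Both are continuous and semialgebraic, and $f=0$ implies $h=0$ by the definition of $\Gamma$. Lemma 3.3 follows.

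For Theorem 4.1(a), combine the two lemmas with $\eta=1/3$ and a sufficiently small $\zeta=(\epsilon/C)^C$. For (b), take a $d$-core with $V^*>\alpha V^*_{\mathcal C}$, choose $\epsilon$ so that $\gamma>0$, and apply Lemma 5.1. ∎

### A.3 Proofs of Identity (1) and Lemma 4.2

We first claim that $T(\cdot\mid s_t,a_t)=T(\cdot\mid s_t,\sigma(a_t))$ for every feasible $x_{1:t}$ with $t<H$. By induction, $s_{1:t}$ has positive probability under $\sigma(a_{1:t-1})$. Follow this sequence by $a_t$ and then by core actions. The core property, conditioned on $s_{1:t}$, proves the claim.

Now play $a_i$ at the steps in $J\cup\{t\}$, play $\sigma(a_i)$ at the other steps before $t$, and play core actions afterwards. This sequence and its image under $\sigma$ give $(s_{1:t},z_{1:t})$ the same probability. Cancel the common factor $T_{1:t}$, multiply by $g(s_t,z_t)\prod_if_i(z_i)$, and sum over outcomes. This proves (1).

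**Proof of Lemma 4.2.** Fix a context $m_0$, and write $E=E_{m_0}$ and $e_i=e_{m_0,i}$. The claim is trivial if $E<4j$. Otherwise put $B=E/(2j)\ge2$. Since $e_i\le2$, we can greedily choose $j$ disjoint blocks $I\subseteq[t-1]$ with $\sum_{i\in I}e_i\in[B,2B]$.

Let $u_i=(\mu_{m_0,i}-\mu'_{m_0,i})/(\mu_{m_0,i}+\mu'_{m_0,i})$, a function with values in $[-1,1]$. For every context $m$, set
$$\delta_{m,i}=(\mu_{m,i}-\mu'_{m,i})[u_i],\qquad v_{m,i}=(\mu_{m,i}+\mu'_{m,i})[u_i^2],\qquad y_{m,i}=\mu'_{m,i}[u_i^2].$$
Then $\delta_{m,i}^2\le2v_{m,i}$ and $y_{m,i}\in[0,1]$. At $m_0$ we have $\delta_{m_0,i}=e_i$ and $y_{m_0,i}\le e_i$.

For a block $I$ and a uniformly random subset $U\subseteq I$, define
$$G_I(m)=\mathbb E_U\left[\prod_{i\in I\setminus U}\Big(1-\frac{y_{m,i}}B\Big)\Big(\sum_{\substack{i,i'\in U\\ i\ne i'}}\delta_{m,i}\delta_{m,i'}+2\sum_{i\in U}v_{m,i}\Big)\right].$$
The last factor is at least $(\sum_{i\in U}\delta_{m,i})^2$, so $G_I(m)\ge0$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, Jensen's inequality gives $G_I(m_0)\ge e^{-4}B^2/4$.

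Expand $\prod_IG_I(m)$. Each term has at most one factor per time step, and at most $2j\le d-1$ factors involving $\mu$ rather than $\mu'$. The right side of (1) does not depend on $J$. Hence $\sum_mr_m\prod_IG_I(m)$ is unchanged when every $\mu_{m,i}$ is replaced by $\mu'_{m,i}$, with the functions $u_i$ held fixed. This replacement turns $G_I(m)$ into
$$4B\sum_{i\in I}\frac{y_{m,i}}{2B}\prod_{i'\in I\setminus\{i\}}\Big(1-\frac{y_{m,i'}}{2B}\Big)\le4B.$$
The inequality holds because the sum is the probability of exactly one success in independent trials. Therefore $r_{m_0}(e^{-4}B^2/4)^j\le r(4B)^j$, which is the claim. ∎

### A.4 Proof of Theorem 4.3(a)

Let $\mathcal M'$ be the model with transitions $T$ and outcome laws $\mu_m(s,\sigma(a),\cdot)$. By A.3, a policy for $\mathcal M'$ can be executed in the true model by playing $\sigma(a)$ in place of $a$. Its value is therefore at most $V^*_{\mathcal C}$. Taking $f_i=1$ in (1) shows that the two models have the same mean rewards along feasible paths. Thus $V_0\le V^*_{\mathcal C}$ and $\Gamma(M,d)\le M$.

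Fix a deterministic optimal policy $\pi^*$, defined on all histories. For a function of partial trajectories $\tau=(x_1,z_1,\dots,z_{t-1},x_t)$, write
$$\langle f\rangle=\sum_{t=1}^H\ \sum_{\tau\text{ consistent with }\pi^*}T_{1:t}\,f(\tau).$$
Then $V^*=\langle\sum_mr_m\prod_i\mu_{m,i}(z_i)\rangle$.

Suppose each $\kappa_i$ is a nonnegative measure on $\mathcal Z$ of mass at most one, determined by the history through $x_i$. Complete it to a probability measure, and feed $\pi^*$ outcomes simulated from it. The resulting policy is blind, so
$$\Big\langle r\prod_i\kappa_i(z_i)\Big\rangle\le V_0.\tag{3}$$

**Interpolation.** By enlarging $C_1$, we may assume $j:=\lfloor(d-1)/2\rfloor\ge1$. For $\omega\in\mathbb C$, put $\mu^\omega=\mu'+\omega(\mu-\mu')$ and
$$F(\omega)=\Big\langle\sum_mr_m\prod_i\mu^\omega_{m,i}(z_i)\Big\rangle.$$
Then $F(1)=V^*$. By (1), $F(0)$ is the value of $\pi^*$ in $\mathcal M'$, so $F(0)\le V^*_{\mathcal C}$. Inclusion–exclusion in (1) shows that the coefficients of $\omega,\dots,\omega^{d-1}$ in $F$ vanish.

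Let $\omega=x+h$ with $x\in[0,1]$ and $|h|\le1$. We claim that
$$\|\mu^\omega_{m,i}\|_1\le1+4|h|e_{m,i}.\tag{4}$$
At a fixed outcome, write $\Delta=\mu-\mu'$, $\Sigma=\mu+\mu'>0$ and $a=\mu^x\ge0$. The quantity $|a+h\Delta|-a-\Delta\operatorname{Re}h$ is at most $2|h\Delta|$. When $a>0$, it is also at most $|h\Delta|^2/(2a)$.

If $|\Delta|\ge\Sigma/2$, use the first bound. Otherwise $a\ge\Sigma/4$, and we use the second. Either way the quantity is at most $4|h|\Delta^2/\Sigma$. Summing over outcomes proves (4).

**Splitting by energy.** Let $E^\circ=eC_0j$ and $\rho=1/(4eC_0)$. Write $F=\sum_{b\ge0}F_b$. Here $F_0$ collects the pairs $(m,\tau)$ with $E_m\le E^\circ$. For $b\ge1$, $F_b$ collects those with $2^{b-1}E^\circ<E_m\le2^bE^\circ$.

On the first class, Lemma 4.2 at order $\lfloor E_m/(eC_0)\rfloor$ gives $r_m\le r\,e^{1-4\rho E_m}$. This is trivial when that order is zero. On class $b\ge1$, the lemma at order $j$ gives $r_m\le r(e2^{b-1})^{-j}$.

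For each $m$, apply (3) with $\kappa_i=|\mu^\omega_{m,i}|e^{-4|h|e_{m,i}}$, which is allowed by (4). We obtain
$$\begin{aligned}|F_0(\omega)|&\le eMV_0&&\text{if }\operatorname{dist}(\omega,[0,1])\le\rho,\\ |F_b(\omega)|&\le e^{-j/2}2^{-(b-1)j}MV_0&&\text{if }\operatorname{dist}(\omega,[0,1])\le\rho2^{-b-1}.\end{aligned}$$

**Extrapolation.** Let $\psi$ be a conformal map from the unit disc onto the open $\rho$-neighborhood of $[0,1]$, with $\psi(0)=0$. Put $\phi(\xi)=\psi(\psi^{-1}(1)\xi)$. Then $\phi(1)=1$, and $\phi$ is defined on $|\xi|\le\beta$ for a universal $\beta>1$. The Schwarz lemma gives $|\phi(\xi)|\le2|\xi|$.

Let $k=\lfloor j/(4\log(8/\rho))\rfloor<j$. Define $\mathcal Rf$ to be $f(1)$ minus the sum of the Taylor coefficients of $f\circ\phi$ at zero of orders $0,\dots,k$. This operator is linear, and $\mathcal RF=F(1)-F(0)$.

Cauchy's estimate on $|\xi|=\beta$ gives
$$|\mathcal RF_0|\le eMV_0\,\beta^{-k}/(\beta-1).$$
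For $b\ge1$, the bound at $\omega=1$ and Cauchy's estimate on $|\xi|=\rho2^{-b-2}$ give
$$|\mathcal RF_b|\le(k+2)(8/\rho)^ke^{-j/2}2^{-(b-1)(j-k)}MV_0.$$
These terms sum to at most $2(k+2)e^{-j/4}MV_0$. Hence
$$V^*-V^*_{\mathcal C}\le C_1e^{-c_1d}MV_0\le C_1e^{-c_1d}MV^*_{\mathcal C}.\qquad∎$$

### A.5 Proof of Theorem 4.3(b)

Keep the notation of A.4. If $V_0\ge\lambda^jV^*/(8M)$, we are done. Assume otherwise. Define a probability measure $\mathbb Q$ on pairs $(m,\tau)$ by
$$\mathbb E_{\mathbb Q}f=\frac1{V^*}\Big\langle\sum_mr_m\prod_i\mu_{m,i}(z_i)\,f(m,\tau)\Big\rangle.$$

Let $\bar\mu_i$ be the predictive law of $z_i$ given the history, under the laws $\mu_m$ and a *uniform* prior on contexts. Define it arbitrarily on impossible histories. On the support of $\mathbb Q$, set
$$\Lambda_i=\frac{\mu_{m,i}(z_i)}{\bar\mu_i(z_i)},\qquad \Lambda=\prod_i\Lambda_i,\qquad \rho_i=\frac{\mu'_{m,i}(z_i)}{\mu_{m,i}(z_i)}.$$
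Since $\prod_i\bar\mu_i(z_i)=M^{-1}\sum_{m'}\prod_i\mu_{m',i}(z_i)$, we have $\Lambda\le M$. Call step $i$ *bad* if $\rho_i<1/2$, and *good* otherwise. Let $n$ be the number of bad steps.

**Typical pairs.** We claim that each of
$$\frac r{r_m},\qquad \frac M\Lambda,\qquad e^{-6E_m}2^n,\qquad e^{-3E_m}\prod_i\min\{1/\rho_i,2\}\tag{5}$$
has $\mathbb Q$-expectation at most $MV_0/V^*<\lambda^j/8$.

For the first, apply (3) to $\mu_{m,i}$ and sum over $m$. For the second, apply (3) once to $\bar\mu_i$.

At an outcome with $\mu'<\mu/2$, we have $\Delta^2/\Sigma\ge\mu/6$. The conditional mean of $2^{\mathbf 1\{i\text{ bad}\}}$ under $\mu_{m,i}$ is therefore at most $1+6e_{m,i}$.

Next, consider $\mu\min\{\mu/\mu',2\}-2\mu+\mu'$. It equals $\mu'$ at such an outcome, and $\Delta^2/\mu'$ at any other. In both cases it is at most $3\Delta^2/\Sigma$. The conditional mean of $\min\{1/\rho_i,2\}$ is therefore at most $1+3e_{m,i}$. The last two claims now follow from (3) and $r_m\le r$, after summing over $m$.

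By Markov's inequality, with $\mathbb Q$-probability at least $1/2$, all four variables in (5) are at most $\lambda^j$. Call such pairs *typical*. For them, Lemma 4.2 gives $E_m\le C_0j\lambda$. With $N=10C_0j\lambda$, it follows that
$$n\le N,\qquad \sum_{i\text{ good}}\log\rho_i\ge-N,\qquad \log\Lambda\ge\log M-N.\tag{6}$$

**The policy.** Let $\theta=j/N$. Run $\pi^*$ in $\mathcal M'$. At each step, report the real outcome with probability $\theta$. Otherwise report a draw from $\bar\mu_i$, computed from the reported history. The value of this policy is $\langle\Phi\rangle$, where
$$\Phi(\tau)=\sum_mr'_m\prod_i\big((1-\theta)\bar\mu_i(z_i)+\theta\mu'_{m,i}(z_i)\big).$$

Fix a typical pair $(m,\tau)$ and any set $J$ with $|J|\le j$. Apply (1) with $f_i=(1-\theta)\bar\mu_i(z_i)+\theta\mathbf 1_{\{z_i\}}$, and discard the nonnegative terms of the other contexts. This gives
$$\Phi(\tau)\ge\frac{W}{\Lambda}\,r_m\prod_i\mu_{m,i}(z_i),\qquad W=\prod_{i\in J}(1-\theta+\theta\Lambda_i)\prod_{i\notin J}(1-\theta+\theta\Lambda_i\rho_i).\tag{7}$$
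The policy does not depend on $J$, so we may choose $J$ after fixing $(m,\tau)$.

**Choosing $J$.** Let $b$ be the sum of $\log\Lambda_i$ over bad steps with $\Lambda_i>1$. Let $J$ consist of the $j$ largest of these steps, or all of them if there are fewer. Since $n\le N$, we have $\sum_{i\in J}\log\Lambda_i\ge\theta b$.

The contributions to $\log W$ are as follows.

- The steps in $J$ contribute at least $\theta b-j\log(1/\theta)$.
- The other bad steps contribute at least $N\log(1-\theta)\ge-2j$.
- By $1-\theta+\theta X\ge X^\theta$ and (6), the good steps contribute at least $\theta(\log M-b-2N)$.

Thus
$$\log W\ge\theta\log M-j\log(1/\theta)-4j.$$
Recall that $\theta=1/(10C_0\lambda)$ and $\log M\ge C_1j\lambda\log\lambda$. For a large enough universal $C_1$, we get $W\ge\lambda^{2j}$.

Each $\tau$ belongs to at most $\lambda^j$ typical pairs, because each such pair has $r_m\ge r\lambda^{-j}$. Average (7) over them and use $\Lambda\le M$:
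$$V^*_{\mathcal C}\ge\langle\Phi\rangle\ge\frac{\lambda^j}{M}\,V^*\,\mathbb Q(\text{typical})\ge\frac{\lambda^j}{2M}V^*.\qquad∎$$

### A.6 Proof of Theorem 4.4

For fixed $d\ge3$, apply Theorem 4.3(b) with $j=\lfloor(d-1)/2\rfloor$ and $\lambda=\Theta_d(\log M/\log\log M)$, and compare with (2). For $d\le2$, we have $M/4\le\Gamma(M,d)\le M$. This proves the second formula.

For the first, put $L=M/\alpha\ge2$ and $R=\log M/\log L\ge1$.

**Upper bound.** Let $\lambda_0=\log M/(2C_1\log(8L))$, so that $\lambda_0\ge R/(8C_1)$.

If $\lambda_0<2$, then $R=O(1)$ and the claimed bound is $O(\log M)$. It follows from Theorem 4.3(a), since $\alpha\ge1+1/M$.

Otherwise take
$$j=\lceil\log(8L)/\log\lambda_0\rceil,\qquad \lambda=\max\{2,(8L)^{1/j}\}\le\lambda_0.$$
Then $j\log\lambda\le2\log(8L)$, so Theorem 4.3(b) applies and gives $\Gamma(M,2j+1)\le\alpha$. Finally, $\log(2R)=O(\log\lambda_0)$, so $j=O(1+\log L/\log(2R))$.

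**Lower bound.** We always have $d(M,\alpha)\ge1$. Let $n=\lfloor\log_2M\rfloor$ and $x=c\log L/\log(2R)$, for a small universal $c$. Suppose $k=\lfloor x\rfloor\ge1$. Then $L\ge4$ and $x\le n$. Using $n\le2R\log L$,
$$\log\binom n{\le k}\le x\log\frac{en}x\le x\big(2\log(2R)+\log(e/c)\big)\le\tfrac12\log L.$$
By (2), $\Gamma(M,k+1)>M/(2\sqrt L)\ge\alpha$. Hence $d(M,\alpha)>k+1$. ∎

## Appendix B: Proofs for Additional Results in Section 4

### B.1 Proof of Lemma 4.5

Say that a function on $\mathcal Z^n$ has *degree at most $k$* if it is a sum of functions of at most $k$ coordinates. By linear programming duality,
$$\vartheta(n,k)=\min\Big\{\sum_{e}p(e):p\ge\mathbf 1_{\{0\}},\ \deg p\le k\Big\}.$$
Take $k=d-1$, and normalize an optimal $p$ to a distribution $N$. Then $N(0)\ge1/\vartheta(n,d-1)$. The function $Z^nN$ is a combination of at most $(HZ)^{d-1}$ characters, each involving at most $d-1$ coordinates. All coefficients have modulus at most one.

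Let $\pi$ be a deterministic policy reading at most $n$ outcomes. Define $\pi^N$ by drawing $e\sim N$ and adding $e_l$ to the $l$-th outcome that $\pi$ reads. Since rewards are nonnegative, $V^{\pi^N}\ge N(0)V^\pi$.

For $y\in\mathcal Z^n$, let $\pi[y]$ be the blind policy that answers the $l$-th read with $y_l$. Let $\mathbf z\in\mathcal Z^n$ list the true outcomes at the read steps, padded with zeros. The change of variables $y=\mathbf z+e$ gives
$$V^{\pi^N}=\mathbb E_{y\sim\mathrm{Unif}}\ \mathbb E^{\pi[y]}\Big[Z^nN(y-\mathbf z)\sum_tg(s_t,z_t)\Big].\tag{8}$$

Expanding in characters produces at most $(HZ)^d$ terms, each bounded by one. Each involves the outcomes at a set $I$ of at most $d$ steps, and $I$ is determined by $y$ and $x_{1:H}$. Because $\pi[y]$ is blind, the conditional law of these outcomes given $x_{1:H}$ is the moment
$$\mathbf M(x_I,z_I)=\sum_mw_m\prod_{i\in I}\mu_m(x_i,z_i).$$

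Substitute the estimates of Lemma C.1 into (8) and take real parts. Simultaneously for all $\pi$, the error is at most $2\zeta(HZ)^d$. Choose $\zeta=\epsilon/(4(HZ)^d)$, and return the policy $\pi^N$ with the largest estimate. ∎

### B.2 Proof of Theorem 4.6

The upper bound is Lemma 4.5 with $n=H-1$.

For the lower bound, let $D$ attain $\vartheta(n,d-1)$. Draw $u$ uniformly from $\mathcal Z^n$, draw $e\sim D$ independently, and set $y=u+e$. This pair satisfies Lemma 5.2 with $q=Z^n$, and $\Pr[y=u]=D(0)$. Thus $V^*/V^*_{\mathcal C}\ge\vartheta(n,d-1)$, and Lemma 5.1 applies.

Now let $Z=2$ and $j=\lfloor(d-1)/2\rfloor$. The dual solution
$$p(e)=\binom n{\le j}^{-2}\Big(\sum_{|I|\le j}(-1)^{\sum_{i\in I}e_i}\Big)^2$$
gives Rao's bound
$$\vartheta(n,d-1)\le2^n\Big/\binom n{\le j}.\tag{9}$$
Conversely, take a linear code of size $q$ and distance at least $d$. The uniform distribution on its dual is $(d-1)$-wise uniform, so $\vartheta(n,d-1)\ge q$. The BCH codes quoted in D.3 match (9) up to a factor depending on $d$. ∎

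### B.3 Proofs of Lemma 4.7 and Corollary 4.8

Consider $h+1$ remaining steps from a given state. Count only the rewards of a nonempty set of $c$ contexts, with their original weights. Let $U$ be the optimal value and $U_n$ the optimal value with $n$ reads. We prove by induction on $h$ that
$$U\le R_n(h,c)\,U_n,\qquad R_n(h,c)=c2^{-n}+\binom h{<n}\ge1.$$
For $n=0$, this is the argument that gave $V^*\le MV_0$. For $h=0$, we have $U=U_n$.

Otherwise, the optimal first action earns some $v\ge0$. Its outcome splits the contexts into sets of sizes $c_0\ge c_1$. Write $U=v+B_0+B_1$, where $B_0,B_1$ are their optimal continuation values, averaged over the next state.

Skipping the read and planning for the larger set gives
$$U_n\ge v+B_0/R_n(h-1,c_0).$$
This suffices if $c_1=0$. If $c_1\ge1$, put $Q_b=R_{n-1}(h-1,c_b)$. Reading the outcome gives
$$U_n\ge v+B_0/Q_0+B_1/Q_1.$$

Multiply the first inequality by $a=R_n(h-1,c_0)(1-Q_1/Q_0)\ge0$ and the second by $Q_1\ge1$. Adding them gives $(a+Q_1)U_n\ge U$. Since $c_02^{-n}\le Q_0/2$,
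$$a+Q_1\le\frac{Q_0+Q_1}2+\binom{h-1}{<n}=R_n(h,c).$$
Averaging over the initial state proves the lemma.

For the corollary, $\binom{H-1}{<n}\le H^n\le M2^{-n}$. Combine the lemma with Lemma 4.5 and (9). ∎

## Appendix C: Pure Exploration

**Lemma C.1.** Let $\zeta,\eta\in(0,1)$. From $\tilde O\big(S(SA)^d(HZ)^{O(d)}\zeta^{-2}\big)$ episodes, one can compute estimated dynamics and distributions $\hat{\mathbf M}_I(\mathbf x,\cdot)$ with the following property. With probability $1-\eta$, every blind policy satisfies
$$\|\mathbb P^\pi-\hat{\mathbb P}^\pi\|_1\le\zeta,\qquad \mathbb E^\pi\sum_{|I|\le d}\|\mathbf M(x_I,\cdot)-\hat{\mathbf M}_I(x_I,\cdot)\|_1\le\zeta.$$
Here $\mathbb P^\pi$ and $\hat{\mathbb P}^\pi$ are the true and estimated laws of $x_{1:H}$.

*Proof.* For $I\subseteq[H]$ with $|I|\le d$, including $I=\emptyset$, let $n_k(I,\mathbf x)$ count the episodes before the $k$-th in which $x_I=\mathbf x$. Use empirical estimates throughout, with a separate transition estimate for each time step. Define
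$$b_k(x_{1:H})=\sum_{|I|\le d}\min\Big\{2,\sqrt{\iota/n_k(I,x_I)}\Big\}\le B:=2(H+1)^d,$$
where $\iota$ is a large enough constant multiple of $S+Z^d+d\log(2SAHK/\eta)$. In episode $k\le K$, play a blind policy $\pi_k$ maximizing $\hat{\mathbb E}^\pi b_k$.

The procedure never uses outcomes to choose actions. The outcome samples for each $(I,\mathbf x)$ are therefore independent draws from $\mathbf M(\mathbf x,\cdot)$. By multinomial concentration and a union bound, with probability $1-\eta/2$, every estimate has $\ell_1$ error at most its corresponding summand in $b_k$. This includes the estimates of $\nu$ and $T$.

On this event, telescoping the trajectory laws in either order gives
$$\|\mathbb P^\pi-\hat{\mathbb P}^\pi\|_1\le\min\{\mathbb E^\pi b_k,\hat{\mathbb E}^\pi b_k\}.$$
The two expectations thus differ by a factor of at most $1+B$. Consequently,
$$\max_\pi\mathbb E^\pi b_k\le(1+B)^2\,\mathbb E^{\pi_k}b_k.$$

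For each $I$, the realized summands total at most $2(SA)^d+2\sqrt{\iota(SA)^dK}$, by Cauchy–Schwarz. The bonuses are nonincreasing in $k$. For $K\ge(SA)^d$, Azuma's inequality therefore gives, with a further failure probability of $\eta/2$,
$$\max_\pi\mathbb E^\pi b_{K+1}=O\Big(B^3\sqrt{\iota(SA)^d/K}\Big).$$
The left side bounds both errors in the statement. Choose $K$ so that it is at most $\zeta$. ∎

## Appendix D: Proofs for the Lower Bound

### D.1 Proof of Lemma 5.1

Add the time step to the state. Assign a group of $A'=\lfloor A/A_0\rfloor$ new actions to each original action. Let any leftover actions behave as a fixed core action.

Independently for every time step and original action $a$, choose a uniformly random *secret* member of its group. At that step, the secret member behaves as $a$ and the others behave as $\sigma(a)$. Every resulting model has optimal value $V^*$.

In the *null* model, all members of the group behave as $\sigma(a)$. Its optimal value is $V^*_{\mathcal C}$.

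Call an episode a *hit* if it plays secret actions at $d+1$ or more steps. By the core property, every trajectory that is not a hit has the same probability in the planted and null models. This holds for adaptive policies too, because a trajectory's probability is $\mathbb P(s_{1:H},z_{1:H}\mid\mathbf a)$ times a factor depending only on the policy. In the planted model, it follows that
$$V^\pi\le V^*_{\mathcal C}+H\,\mathbb P^\pi(\text{hit}).$$

Run the learner, and then execute its output for one more episode. With probability at least $2/3$, the output has value at least $V^*_{\mathcal C}+\gamma$. Some episode is therefore a hit with probability at least $2\gamma/(3H)$.

For each choice of secrets, histories without hits have equal probabilities in the two models. So the probability of some hit is also equal. In the null model, the history is independent of the secrets. Averaged over them, this probability is at most $(K+1)\binom H{d+1}(A')^{-(d+1)}$. Comparing the two bounds proves the lemma. ∎

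### D.2 Proof of Lemma 5.2

The states $1,\dots,n+1$ are visited in order, and the context is $(y,u)$. The actions are $\{\circ\}\cup[q]$, with $\mathcal C=\{\circ\}$.

At state $t\le n$, action $\circ$ gives an independent uniform outcome, and every other action gives $y_t$. At the last state, $\circ$ gives an independent $\mathrm{Bernoulli}(1/q)$ outcome, and $a\in[q]$ gives $\mathbf 1\{a=u\}$. The only reward is this last outcome.

Consider a sequence with at most $d$ actions outside $\mathcal C$. If its last action is $\circ$, the uniformity of $y$ makes the first $n$ outcomes uniform, and the last is independent of them. Otherwise at most $d-1$ coordinates of $y$ are revealed. They are uniform and independent of $u$.

In both cases the law is that of $(\circ,\dots,\circ)$. Thus $\mathcal C$ is a $d$-core with value $1/q$. Reading all of $y$ and then playing $f(y)$ earns $\Pr[f(y)=u]$. ∎

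### D.3 Proof of Theorem 5.3

Let $G$ be a full-rank generator matrix of a binary linear code with length $n$, size $q$ and distance at least $d$. Draw $y$ uniformly from $\mathbb F_2^n$ and set $u=Gy$. The rows of $G$, together with any $d-1$ distinct unit vectors, are linearly independent. Hence Lemma 5.2 applies with $2^n\le M$ contexts and $V^*=1$. This gives $\Gamma(M,d)\ge q$.

We use two standard families of such codes [18]:

- The Gilbert–Varshamov construction gives $q\ge2^n/\binom n{\le d-1}$.
- Shortened BCH codes with a parity check have distance at least $2j+2$ and at most $1+j\lceil\log_2(n+1)\rceil$ checks. With $j=\lfloor(d-1)/2\rfloor$, they give $q\ge2^{n-1}/(2n)^j$.

This proves (2).

Now suppose $q\ge3\alpha$ and $\epsilon=1/M$. In Lemma 5.1 we have $\gamma\ge1/M$. With $A=M^3$ and $A_0\le M+1$, we also have $\lfloor A/A_0\rfloor\ge M^2/2$. For large $M$, $H\le M/2$, so the lemma gives $K+1\ge M^{d-1}$.

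If $\alpha=M^{1-\delta}$, the first family has $q\ge3\alpha$ for some $d=\Omega_\delta(\log M)$. This proves (a). If $\alpha=M/(\log M)^{\omega(1)}$, the second family has $q\ge3\alpha$ for every fixed $d$ and all large $M$. This proves (b). ∎
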